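# BracketBO: Evaluation-Efficient Prompt Optimization from Best-of-Three Judgments by an Honest Log-Concave Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompt optimizers often let a language-model critic decide which candidate receives the next costly evaluation. We ask whether such an optimizer can have the regret guarantee of upper confidence bound (UCB) Bayesian optimization when it sees only the winners of small slates, each judged with fresh latent scores. It can, up to logarithmic factors, if each latent score is log-concave with bounded variance and understates posterior tail probabilities by at most a known factor. Our algorithm, BracketBO, uses slates of at most three prompts and reads no mean, variance or embedding. For a Gaussian process prior and a calibrated critic, its regret against the generated candidates is $\tilde O(\sqrt{T\gamma_T})$ plus a term for the initial gap, where $\gamma_T$ is the information gain of $T$ evaluations. If a random edit closes a fraction $\kappa$ of the optimality gap with probability $p$, the bound extends to the global optimum at the cost of a factor $1/\kappa$. It depends on $p$ only logarithmically.

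Two lower bounds delimit this result. With pairs alone, every optimizer has linear regret on some rank-one Gaussian prior, however many comparisons it makes. Without log-concavity, no constant slate size suffices. For exact Bayesian critics, a large prompt space with $M$ hidden classes, slates of size $k$ and a sufficiently large polynomial call budget, the minimax regret is $\min\{T,\sqrt{MT}+MT/k\}$ up to logarithmic factors.

## 1 Introduction

### 1.1 Choosing Evaluations with a Critic

A language model can write a thousand variants of an advertisement in less time than it takes to test one. An automated design loop must therefore choose its tests well. Bayesian optimization (BO) does this with a numerical model of each candidate's value and uncertainty. In prompt optimization, that model is often replaced by a critic that reads the test history and says which of a few candidates looks best.

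Kang and Yoganarasimhan (2025) argue that the guarantees of BO survive this replacement. They model the critic's internal scores as $\mu+\sigma\xi$ with Gaussian $\xi$. They show that the winner among $N$ local edits points along the gradient of a UCB acquisition function, in the limit of many edits and small steps. From this they conclude that their algorithm, TextBO, inherits the evaluation efficiency of UCB.

### 1.2 Research Agenda and Challenges

Their theorem concerns one step and does not bound regret. Our goal is to determine when a regret bound is possible with this kind of access to the critic. There are three difficulties.

**Comparisons have no scale.** A paraphrase of the current prompt and a bold rewrite may each beat it half of the time. Only the rewrite is worth testing.

**Calls have no memory.** The TextBO theorem gives each candidate one score and takes the maximum of all $N$ scores. Its implementation runs a knockout tournament of pairwise calls. If each call draws fresh scores, these are different procedures.

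**Edits are local.** The usual UCB analysis maximizes over the whole domain, whereas a prompt optimizer sees only the candidates it generates.

### 1.3 BracketBO: Algorithm and Theory

BracketBO keeps the edits that beat the current prompt at least once. It then finds a random pair of survivors, called a *bracket*, such that every survivor is ranked between the two with constant probability. It evaluates an endpoint of the bracket or the current prompt.

A prompt with a wide log-concave score distribution seldom lands in a narrow interval. So whenever some survivor is highly uncertain, the bracket's endpoints are either uncertain or far apart in mean. The first case gives an informative evaluation, and the second lets us improve the current prompt. This yields the UCB regret bound up to logarithmic factors.

### 1.4 Contributions

First, we prove a finite-sample regret bound with slates of size three (Theorem 1). It requires a critic with log-concave scores of bounded variance and honest tails (Assumptions 1 and 2). Scores may be dependent across prompts, and the number of calls per evaluation is nearly linear in the number of candidates. Under an improvement condition on edits, the bound holds against the global optimum. Rare good edits then cost more generation but only logarithmically more regret.

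Second, we show that pairwise calls cannot give such a guarantee, even for an exact Gaussian posterior (Theorem 2). This covers all tournaments and voting schemes built from freshly judged pairs.

Third, we determine, up to logarithmic factors, the minimax regret for every slate size when the critic is Bayesian, the prior has $M$ hidden classes and the call budget is polynomial (Theorem 3). For fixed $M$, a regret of order $\sqrt T$ then needs slates of size about $\sqrt T$.

## 2 Related Literature

Our work builds on prompt optimization by textual feedback (Yuksekgonul et al. 2025; Agrawal et al. 2025), and most directly on TextBO. Ren et al. (2026) analyze a generative optimizer under an improvement condition similar to ours. Their method uses explicit confidence bounds and a net in an embedding space. Their evaluation bound grows linearly with the size of the net and with the inverse probability of improvement. Foster et al. (2025) show, for known linear features, that a generator's coverage governs computation and need not govern the amount of data. We obtain a separation of this kind without access to features.

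Regret analyses of UCB (Srinivas et al. 2012) and its inexact variants (Kim et al. 2025) use numerical values of the acquisition function. Thompson sampling (Russo and Van Roy 2014) needs only a winner, but over all candidates under a single posterior draw. In dueling bandits, and in language-model optimizers based on them (Karlekar et al. 2026), comparisons are the observations of the objective. Here they report the critic's current belief, and only evaluations update it.

The closest work on slate size concerns learning a fixed choice model. Cherapanamjeri et al. (2026) show that a nondegenerate correlated probit model is identifiable from triples and not from pairs. A gap between pairs and triples also appears for secretary problems (Kesselheim et al. 2015). Chierichetti et al. (2024) determine the slate size needed to predict a general random utility model. Our problem is to control regret while the choice model changes, and our algorithm does not estimate that model. Guan (2026) hides one bandit arm from winner-only feedback on slates of one fixed size. Our Lemma 4 hides many prompts from full rankings on all slates up to a given size.

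We use several known ideas:

- exponential weights (Cesa-Bianchi and Lugosi 2006);
- the chance of lying between two independent samples, which is simplicial depth in one dimension (Liu 1990);
- comparison of dependent events with independent ones (Agrawal et al. 2010);
- stable lotteries (Cheng et al. 2020);
- moment matching for lower bounds (for example, Wu and Yang 2016).

## 3 Problem Definition

Let $\Pi$ be a finite set of $n$ prompts. The objective $f:\Pi\to\mathbb R$ is drawn from a prior with integrable coordinates. The prior may be a point mass, which covers a fixed unknown objective. At iteration $t$, the optimizer evaluates a prompt $x_t$ and observes $s_t=f(x_t)+\epsilon_t$, with independent standard Gaussian noise. The history is $H_t=(x_i,s_i)_{i\le t}$. With $f^\star=\max_x f(x)$, the regret is
$$
R_T=\mathbb E\sum_{t=1}^T\big(f^\star-f(x_t)\big).
$$
The expected gap of the best evaluated prompt is at most $R_T/T$.

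Between evaluations, the optimizer may ask a *generator* for random edits of a prompt. The law of an edit may depend on the history. The optimizer may also call a critic.

**Definition 1 (Critic).** A critic assigns to each history $H_{t-1}$ a law for a score vector $Y\in\mathbb R^\Pi$. A *call* submits a list of prompts, called a slate, in which repeats are allowed. The critic draws a fresh $Y$ and returns a position with the highest score, breaking ties uniformly. The critic is *Bayesian* if $Y$ has the posterior law of $f$. It is *calibrated* if each $Y_x$ has the posterior law of $f(x)$.

The optimizer knows neither the prior nor the law of $Y$, and it cannot alter the history that the critic sees. Edits and calls use fresh randomness. Hence the law of $f$, given everything seen before $s_t$, is the posterior given $H_{t-1}$.

Throughout, $c$ and $C$ denote positive universal constants, and $z_+=\max\{z,0\}$.

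## 4 Our Approach: Measuring Uncertainty by Second Place

Put the bold rewrite on a slate with two paraphrases. It will come first or last, and almost never second. Thus the frequency of second place carries the information about scale that a pair lacks.

Although a call reveals only a winner, second place can be estimated. For prompts $y,x,x'$, make calls on $(y,x)$, $(y,x')$ and $(y,x,x')$. Let $I_1,I_2,I_3$ indicate that the first position wins, and set
$$
Z(y;x,x')=I_1+I_2-2I_3\in[-2,2].
$$
Then $\mathbb EZ(y;x,x')$ is the probability that $y$ beats exactly one of $x,x'$ under a single draw, with ties ordered uniformly.

Among three independent draws from any distribution on prompts, each comes second with probability $1/3$. The next procedure adjusts the distribution until a similar property holds for every individual prompt.

> **Algorithm 1: Bracket($W$)**
>
> Let $\rho_1$ be uniform on $W$ and $G=\max\{1,\lceil 288\ln|W|\rceil\}$. For $g=1,\dots,G$:
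>
> 1. Draw $X_g,X_g'$ independently from $\rho_g$.
> 2. For each $y\in W$, obtain $Z_g(y)=Z(y;X_g,X'_g)$.
> 3. Set $\rho_{g+1}(y)\propto\rho_g(y)\,e^{-Z_g(y)/24}$.
>
> Return $(X_g,X_g')$ for a uniformly random $g\in\{1,\dots,G\}$.

## 5 The BracketBO Algorithm

The inputs are an initial prompt $a_1$, a pool size $N$ and an integer $\Lambda\ge1$. We call $a_t$ the incumbent.

> **Algorithm 2: BracketBO**
>
> For $t=1,\dots,T$:
>
> 1. **Generate** a pool $S_t$ of at most $N$ candidates, for example $N$ edits of $a_t$.
> 2. **Screen.** Compare each candidate other than $a_t$ with $a_t$ in $\Lambda$ separate calls. Let $W$ consist of $a_t$ and every candidate that wins at least once.
> 3. **Bracket.** Set $(X,X')=\mathrm{Bracket}(W)$.
> 4. **Move.** Let $a_{t+1}$ be the winner of one call on $(X,X')$.
> 5. **Evaluate** a uniformly random entry $x_t$ of the list $(a_t,X,X')$.

An iteration makes $O(N(\Lambda+\ln N))$ calls, each on at most three prompts. The observed scores affect the algorithm only through the critic and the generator.

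## 6 Theory: UCB Regret from Three-Way Judgments

### 6.1 Intuitive Explanation

Screening preserves the upside of the pool. If a group of candidates is likely to contain a large improvement, then some member is likely to beat the incumbent, even when each member rarely does. Screening also limits the downside, since a survivor's mean cannot lie many standard deviations below the incumbent's.

The bracket then bounds the largest UCB value among the survivors by two quantities. One is the uncertainty of the prompts we may evaluate, which is what UCB itself pays for. The other is the improvement of the incumbent, which telescopes over time.

### 6.2 Rigorous Derivation

All proofs are in the appendix.

**Assumption 1 (Log-concave scores).** At each iteration $t$, each $Y_x$ is constant or has a log-concave density. Its mean is $\mu_t(x)$ and its standard deviation is $\sigma_t(x)\le\bar\sigma$.

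This includes the independent Gaussian scores of TextBO, when their variances are bounded. The next assumption ties the scores to the objective.

**Assumption 2 (Honest tails).** Almost surely, for all $t$, $x$ and $u\in\mathbb R$,
$$
\mathbb P(f(x)>u\mid H_{t-1})\le\Lambda\,\mathbb P(Y_x>u\mid H_{t-1}),
$$
and the same holds with both events reversed to $f(x)<u$ and $Y_x<u$.

A calibrated critic has $\Lambda=1$. For a fixed $f$, a Gaussian critic with $|f-\mu_t|\le\sigma_t$ has $\Lambda=7$, because a standard Gaussian exceeds $1$ with probability greater than $1/7$.

The last assumption is needed only to pass from the pools to all of $\Pi$.

**Assumption 3 (Improving edits).** There are $p,\kappa\in(0,1]$ with the following property. For almost every $f$, every history and every $x$ with $f(x)<f^\star$, a random edit $y$ of $x$ satisfies
$$
f(y)-f(x)\ge\kappa\,(f^\star-f(x))
$$
with probability at least $p$.

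For example, suppose prompts have $d$ slots with $r$ options each and $f$ is additive over slots. Rewriting one slot at random gives $p=1/(dr)$ and $\kappa=1/d$, although $n=r^d$.

Set $\delta=(4N\Lambda T)^{-2}$. Let $\beta=\sqrt{2\ln(1/\delta)}$ if all scores are Gaussian or constant, and $\beta=1+\ln(1/\delta)$ otherwise. Define
$$
\Sigma_T=\mathbb E\sum_{t=1}^T\sigma_t(x_t),\qquad \Delta=\mathbb E[f^\star-f(a_1)],\qquad f_t^\star=\max_{y\in S_t\cup\{a_t\}}f(y).
$$

**Theorem 1 (Triples suffice).** *Under Assumptions 1 and 2, BracketBO has the following guarantees.*

*(a) For any rule that generates the pools from the past,*
$$
\mathbb E\sum_{t=1}^T\big(f_t^\star-f(x_t)\big)\le C\big(\beta^2\Sigma_T+\beta(\Delta+\bar\sigma)\big).
$$

*(b) If Assumption 3 also holds and $S_t$ consists of $N=\lceil1/p\rceil$ independent edits of $a_t$, then*
$$
R_T\le\frac C\kappa\big(\beta^2\Sigma_T+\beta(\Delta+\bar\sigma)\big).
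$$

The classical UCB bound is a constant times $\beta$ times the sum of the standard deviations at the evaluated points. In the leading term, hiding $\mu_t$ and $\sigma_t$ behind three-way judgments therefore costs at most one more factor of $\beta$.

For a kernel, let $\gamma_T$ be the maximum of $\frac12\ln\det(I+K)$ over Gram matrices $K$ of $T$ prompts, with repeats allowed. For a non-Gaussian prior, let $\gamma_T$ be the supremum of the mutual information $I(f;H_T)$ over sampling rules.

**Corollary 1.** *Work in the setting of Theorem 1(b), or take $S_t=\Pi$, $N=n$ and $\kappa=1$. Write $\ell=\ln(2NT)$.*

1. *For a Gaussian prior with variances at most $1$, a calibrated critic and $\Lambda=1$,*
$$R_T\le C\kappa^{-1}\ell\,\big(\sqrt{T\gamma_T}+\Delta+1\big).$$
2. *For a log-concave prior on $[0,1]^\Pi$, a calibrated critic and $\Lambda=1$, the same holds with $\ell^2$ in place of $\ell$.*
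3. *Let $f$ be fixed, with norm at most $B$ in the reproducing kernel Hilbert space of a kernel bounded by $1$. Let each score be Gaussian, with the Gaussian process posterior mean and $b=B+\sqrt{2(\gamma_T+\ln T)}$ times the posterior standard deviation. With $\Lambda=7$, and without separately assuming honest tails,*
$$R_T\le C\kappa^{-1}\ell\,b\,\big(\sqrt{T\gamma_T}+1\big).$$

## 7 Limits of Comparison-Based Optimization

In this section the optimizer may name any prompt in $\Pi$, so the lower bounds also apply to optimizers that rely on a generator.

### 7.1 Pairwise Judgments

**Theorem 2 (Pairs do not suffice).** *Let $n\ge2T$. For every optimizer that makes finitely many calls on slates of size at most two, there is a centered rank-one Gaussian prior, with variances at most $1$ and a Bayesian critic, on which $R_T\ge T/6$.*

These priors have $\gamma_T=\frac12\ln(1+T)$. For $n=2T$, BracketBO with $S_t=\Pi$ has regret $O(\sqrt T\ln^{3/2}(2T))$ on every one of them.

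Theorem 2 applies to TextBO's tournament when its matches use fresh scores. It does not conflict with the theorem of Kang and Yoganarasimhan, which assumes a single $N$-way comparison.

### 7.2 Critics without Log-Concavity

Say that a prior on $[0,1]^\Pi$ has *$M$ classes* if $\Pi$ has a fixed partition into at most $M$ sets, on each of which $f$ almost surely varies by at most $1/T$. A class models a family of paraphrases. The optimizer does not know the partition.

**Theorem 3 (The price of small slates).** *Let $2\le M\le T$ and $k\ge2$. Consider priors with $M$ classes, Bayesian critics and slates of size at most $k$.*

*(a) Some optimizer makes $O(nk\ln(2n))$ calls per iteration and guarantees*
$$R_T\le C\sqrt{MT\ln T}+3MT/k.$$

*(b) If $n\ge4MT$, every optimizer that makes at most $Q$ calls in total has, on some such prior,*
$$
R_T\ge c\left(\sqrt{MT}+\frac{\min\{T,\,MT/k\}}{\ln^3(Q+2)}\right).
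$$
*This holds even if each call reveals the full ranking of its slate.*

Take $n=4MT$, $k\le n$, and any call budget that is polynomial in $T$ and large enough for part (a). The minimax regret is then $\min\{T,\sqrt{MT}+MT/k\}$ up to logarithmic factors. A Bayesian critic has honest tails, so log-concavity cannot simply be dropped from Theorem 1.

### 7.3 Weak Edits

The factor $1/\kappa$ multiplying $\Sigma_T$ is also necessary in general, up to logarithms.

**Proposition 1.** *Suppose an optimizer shows to the critic or evaluates at most $Q\ge T$ prompts in total. There is an instance satisfying Assumptions 1–3, with $\Lambda=7$, $p=1/3$, $\Delta\le2$, $\bar\sigma\le1$ and $1/\kappa=\Theta(\sqrt T\ln(2Q))$, on which*
$$
R_T\ge\frac T2\ge\frac{c\,\Sigma_T}{\kappa\ln(2Q)}.
$$

## 8 Conclusion

A prompt optimizer can inherit the regret guarantee of UCB, up to logarithmic factors, from an honest log-concave critic that only names winners. Three-way judgments suffice and pairwise judgments do not. For general Bayesian critics and polynomial call budgets, the slate size must grow with the horizon.

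We have not tested how closely language-model critics meet Assumptions 1 and 2, and we have not optimized the constants. We do not know whether the extra factor $\beta$ in Theorem 1 is necessary.

## References

- Abbasi-Yadkori, Y. (2012). *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta.
- Agrawal, L. A., et al. (2025). GEPA: Reflective prompt evolution can outperform reinforcement learning. arXiv:2507.19457.
- Agrawal, S., Ding, Y., Saberi, A., and Ye, Y. (2010). Correlation robust stochastic optimization. *SODA*.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32.
- Cesa-Bianchi, N., and Lugosi, G. (2006). *Prediction, Learning, and Games.* Cambridge University Press.
- Cheng, Y., Jiang, Z., Munagala, K., and Wang, K. (2020). Group fairness in committee selection. *ACM Transactions on Economics and Computation* 8.
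- Cherapanamjeri, Y., Daskalakis, C., Farina, G., and Mohammadpour, S. (2026). Learning correlated reward models: Statistical barriers and opportunities. *ICLR*.
- Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A., and Tomkins, A. (2024). Tight bounds for learning RUMs from small slates. *NeurIPS*.
- Foster, D., Mhammedi, Z., and Rohatgi, D. (2025). Is a good foundation necessary for efficient reinforcement learning? arXiv:2503.07453.
- Guan, Y. (2026). Bandits with probing: Optimal coverage and the role of feedback. arXiv:2609.15248.
- Kang, E. H., and Yoganarasimhan, H. (2025). TextBO: Bayesian optimization in language space for eval-efficient self-improving AI. arXiv:2511.12063.
- Karlekar, S., et al. (2026). Duel-Evolve: Reward-free test-time scaling via LLM self-preferences. arXiv:2602.21585.
- Kesselheim, T., Kleinberg, R., and Niazadeh, R. (2015). Secretary problems with non-uniform arrival order. *STOC*.
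- Kim, H., Liu, C., and Chen, Y. (2025). Bayesian optimization with inexact acquisition: Is random grid search sufficient? arXiv:2506.11831.
- Liu, R. (1990). On a notion of data depth based on random simplices. *Annals of Statistics* 18.
- Lovász, L., and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30.
- Ren, X., Nie, A., Xie, T., and Cheng, C.-A. (2026). POLCA: Stochastic generative optimization with LLM. arXiv:2603.14769.
- Russo, D., and Van Roy, B. (2014). Learning to optimize via posterior sampling. *Mathematics of Operations Research* 39.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2012). Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory* 58.
- Wu, Y., and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.
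- Yuksekgonul, M., et al. (2025). Optimizing generative AI by backpropagating language model feedback. *Nature* 639.

## Appendix A: Proofs

### A.1 Auxiliary lemmas

Fix an iteration and condition on everything seen up to and including its pool $S$. We drop the index $t$ and write $A(x)=\mu(x)+\beta\sigma(x)$. Note that $\delta\le1/16$ and $\beta\ge2$.

A log-concave variable with mean $0$ and variance $1$ has density at most $1$. It exceeds $u>1$ in absolute value with probability at most $e^{1-u}$ (Lovász and Vempala 2007, Lemmas 5.5 and 5.17). For a standard Gaussian, the latter probability is at most $e^{-u^2/2}$. In either case, the excess $e_x=(|Y_x-\mu(x)|-\beta\sigma(x))_+$ satisfies
$$
\mathbb P(e_x>0)\le\delta,\qquad \mathbb Ee_x\le\delta\sigma(x). \tag{A1}
$$
Integrating Assumption 2 gives, for every $u$,
$$
\mathbb E(f(x)-u)_+\le\Lambda\,\mathbb E(Y_x-u)_+,\qquad \mathbb E(u-f(x))_+\le\Lambda\,\mathbb E(u-Y_x)_+. \tag{A2}
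$$
Taking $u=\mu(x)\pm\beta\sigma(x)$ and using $\Lambda\delta\le1$, we obtain
$$
|\mathbb Ef(x)-\mu(x)|\le2\beta\sigma(x). \tag{A3}
$$

**Lemma 1 (Screening).** *The set $W$ satisfies*
$$
\mathbb E\max_{y\in S\cup\{a\}}f(y)-\mu(a)\le3\,\mathbb E\Big[\max_{y\in W}A(y)-\mu(a)\Big]+\frac{2\bar\sigma}T. \tag{A4}
$$
*There is also a random $\zeta\ge0$ with $\mathbb E\zeta\le\bar\sigma/T$ such that*
$$
\mu(a)-\mu(y)\le\beta(\sigma(a)+\sigma(y))+\zeta\quad\text{for all }y\in W. \tag{A5}
$$

*Proof.* Let $\zeta$ be the sum of $e_y+e_a$ over all screening calls. By (A1), $\mathbb E\zeta\le2N\Lambda\delta\bar\sigma\le\bar\sigma/T$. In a call won by $y$ we have $Y_y\ge Y_a$, so $\mu(a)-\mu(y)\le|Y_y-\mu(y)|+|Y_a-\mu(a)|$. This proves (A5).

Set $\tau=A(a)$, $q_y=\mathbb P(Y_y>\tau)$ and $c_y=(A(y)-\tau)_+$. Call $y\in S\cup\{a\}$ *live* if $q_y\ge2\delta$. By (A1), $a$ is not live.

Suppose $y$ is not live. Then $q_y\le1/8$, and Chebyshev's inequality gives $\mu(y)-\tau\le2\sigma(y)$. By Cauchy–Schwarz,
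$$
\mathbb E(Y_y-\tau)_+\le\sigma(y)\sqrt{q_y}+2\sigma(y)q_y\le3\bar\sigma\sqrt\delta .
$$
So $\mathbb E(f(y)-\tau)_+\le3\Lambda\bar\sigma\sqrt\delta$ by (A2).

If $y$ is live, we use
$$
(f(y)-\tau)_+\le c_y\mathbf 1\{f(y)>\tau\}+(f(y)-A(y))_+.
$$
The last term has mean at most $\Lambda\delta\bar\sigma$. Since $3(N+1)\Lambda\sqrt\delta\le2/T$, it follows that
$$
\mathbb E\max_{y\in S\cup\{a\}}f(y)\le\tau+\mathbb E\max_{y\text{ live}}c_y\mathbf 1\{f(y)>\tau\}+\frac{2\bar\sigma}T, \tag{A6}
$$
where an empty maximum is zero.

For $r>0$, let $L_r$ be the set of live $y$ with $c_y>r$, and let $z=\Lambda\sum_{y\in L_r}q_y$. Assumption 2 and a union bound give
$$
\mathbb P(f(y)>\tau\text{ for some }y\in L_r)\le\min\{1,z\}.
$$
A live $y$ wins each of its calls with probability at least $q_y-\delta\ge q_y/2$. The calls are independent, so
$$
\mathbb P(L_r\cap W\ne\emptyset)\ge1-e^{-z/2}\ge\tfrac13\min\{1,z\}.
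$$
Integrating over $r$ bounds the middle term of (A6) by $3\,\mathbb E\max_{y\in W}c_y$. Because $a\in W$, this equals $3\,\mathbb E[\max_WA-\tau]$. Subtracting $\mu(a)$ and using $\tau\ge\mu(a)$ proves (A4). ∎

The next two lemmas also condition on the screening step.

**Lemma 2 (Bracketing).** *Let $(X,X')=\mathrm{Bracket}(W)$, and let $Y$ be a fresh score vector. For every $y\in W$,*
$$
\mathbb P\big(\min\{Y_X,Y_{X'}\}\le Y_y\le\max\{Y_X,Y_{X'}\}\big)\ge\tfrac16 .
$$

*Proof.* For losses in an interval of length $4$, exponential weights with rate $\eta$ has regret at most $\eta^{-1}\ln|W|+2\eta G$ on every loss sequence (Cesa-Bianchi and Lugosi 2006, Theorem 2.2, rescaled). Hence
$$
\sum_{g=1}^G\sum_{z\in W}\rho_g(z)Z_g(z)-\sum_{g=1}^GZ_g(y)\le24\ln|W|+\frac G{12}\le\frac G6 .
$$
Given $\rho_g$, the mean of $\sum_z\rho_g(z)Z_g(z)$ is the probability that the first of three independent draws from $\rho_g$ comes second. By exchangeability, this is $1/3$. Therefore $G^{-1}\sum_g\mathbb EZ_g(y)\ge1/6$. This average is the probability that $y$ comes second against the returned pair. ∎

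Let $m^+$ and $m^-$ be the larger and smaller of $\mu(X)$ and $\mu(X')$. Define
$$
U=(m^+-\mu(a))_+,\qquad D=(\mu(a)-m^-)_+,\qquad w=\sigma(X)+\sigma(X').
$$

**Lemma 3 (The bracket bounds every UCB value).** *For every $y\in W$,*
$$A(y)-\mu(a)\le C\beta\,\mathbb E[U+D+w].$$

*Proof.* Let $\mathcal M$ be the event in Lemma 2, and put $\xi=|Y_X-\mu(X)|+|Y_{X'}-\mu(X')|$. Then $\mathbb E\xi\le\mathbb Ew$. On $\mathcal M$ we have $m^--\xi\le Y_y\le m^++\xi$.

Suppose $\sigma(y)>0$, and set $r=\sigma(y)/24$. The variable $Y_y$ is independent of $(X,X')$ and has density at most $1/\sigma(y)$. Since $m^+-m^-\le U+D$,
$$
\frac16\le\mathbb P\big(Y_y\in[m^--r,\,m^++r]\big)+\mathbb P(\xi>r)
\le\frac{\mathbb E[U+D]}{\sigma(y)}+\frac1{12}+\frac{24\,\mathbb Ew}{\sigma(y)}.
$$
Thus $\sigma(y)\le288\,\mathbb E[U+D+w]$, which also holds when $\sigma(y)=0$.

On $\mathcal M$ we also have $(\mu(y)-\mu(a))_+\le|Y_y-\mu(y)|+U+\xi$. Multiplying by $\mathbf 1_{\mathcal M}$ and taking expectations gives
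$$
(\mu(y)-\mu(a))_+\le6\big(\sigma(y)+\mathbb EU+\mathbb Ew\big).
$$
The two bounds prove the lemma. ∎

### A.2 Proof of Theorem 1

Condition on the past and the pool, as at the start of A.1. Write $a'=a_{t+1}$ and
$$v=\sigma(a)+\mathbb Ew=3\,\mathbb E\sigma(x_t).$$
Both endpoints lie in $W$, so (A5) gives
$$
\mathbb ED\le\beta v+\bar\sigma/T. \tag{A7}
$$

Consider the call in the Move step. If the endpoint with the lower mean wins, then $m^+-m^-$ is at most the sum of the two absolute score deviations in that call. Hence $\mathbb E\mu(a')\ge\mathbb Em^+-\mathbb Ew$. Also $U\le m^+-\mu(a)+D$. Therefore
$$
\mathbb E[U+D+w]\le\mathbb E[\mu(a')-\mu(a)]+2\,\mathbb ED+2\,\mathbb Ew.
$$
The prompts $a'$ and $x_t$ are conditionally independent of $f$, so (A3) can be applied at them. As $\sigma(a')\le w$, (A3) and (A7) yield
$$
\mathbb E[U+D+w]\le\mathbb E[f(a')-f(a)]+6\beta v+2\bar\sigma/T. \tag{A8}
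$$

Apply Lemma 3 to a maximizer of $A$ on $W$, and insert the result into (A4). Then use (A8), and use (A3) to replace $\mu(a)$ by $\mathbb Ef(a)$. For a fixed universal constant $C_1$,
$$
\mathbb E[f_t^\star-f(a_t)]\le C_1\beta\,\mathbb E[f(a_{t+1})-f(a_t)]+C\beta^2v+C\beta\bar\sigma/T .
$$
Remove the conditioning and sum over $t$. The first term telescopes, and $\mathbb E[f(a_{T+1})-f(a_1)]\le\Delta$. Thus
$$
\sum_t\mathbb E[f_t^\star-f(a_t)]\le C\big(\beta^2\Sigma_T+\beta(\Delta+\bar\sigma)\big). \tag{A9}
$$

Next, $\mu(a)-\mu(x_t)\le D$. By (A3) and (A7), the conditional mean of $f(a)-f(x_t)$ is at most $4\beta v+\bar\sigma/T$. Hence
$$
\sum_t\mathbb E[f(a_t)-f(x_t)]\le12\beta\Sigma_T+\bar\sigma. \tag{A10}
$$
Adding (A9) and (A10) proves (a).

For (b), condition on $f$ and on the past before $S_t$ is generated. If $a_t$ is suboptimal, the pool contains an edit as in Assumption 3 with probability at least $1-(1-p)^N\ge1/2$. Since $f_t^\star\ge f(a_t)$ always,
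$$
\mathbb E[f_t^\star-f(a_t)]\ge\frac\kappa2\,\mathbb E[f^\star-f(a_t)].
$$
Combining this with (A9) and (A10) proves (b). ∎

### A.3 Proof of Corollary 1

For a kernel bounded by $1$, the Gaussian process posterior variances at any $T$ successively evaluated points sum to at most $C\gamma_T$ (Srinivas et al. 2012, Lemmas 5.3 and 5.4). Part 1 follows by Cauchy–Schwarz, with $\bar\sigma=1$.

For part 2, multiplying by a Gaussian likelihood and taking marginals both preserve log-concavity. Assumptions 1 and 2 therefore hold with $\bar\sigma=\Lambda=1$. A marginal with standard deviation $\sigma>0$ has density at most $1/\sigma$, so its differential entropy is at least $\ln\sigma$. The entropy power inequality states that $e^{2h(V+V')}\ge e^{2h(V)}+e^{2h(V')}$ for independent real $V,V'$. It shows that evaluation $t$ gives information at least
$$
\tfrac12\ln\big(1+\sigma_t(x_t)^2/(2\pi e)\big)\ge c\,\sigma_t(x_t)^2.
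$$
The chain rule for mutual information and Cauchy–Schwarz give $\Sigma_T\le C\sqrt{T\gamma_T}$.

For part 3, the confidence bound of Abbasi-Yadkori (2012, Theorem 3.11) gives $|f(x)-\mu_t(x)|\le\sigma_t(x)$ for all $x$ and $t\le T$, with probability at least $1-1/T$. Here $\sigma_t$ includes the factor $b$. Modify the critic to use $Y=f$ at every history where this bound fails. The modified critic satisfies Assumptions 1 and 2 with $\Lambda=7$ and $\bar\sigma=b$, and it has $\Sigma_T\le Cb\sqrt{T\gamma_T}$. The two runs can be coupled to agree with probability at least $1-1/T$, so their regrets differ by at most $2B$. Finally, $\Delta\le2B\le2b$. ∎

### A.4 Proof of Theorem 2

Run the optimizer in a reference experiment where every comparison is a fair coin and every evaluation returns pure noise. Some prompt $z$ is evaluated in this experiment with probability at most $T/n\le1/2$.

Let $f(z)=\theta\sim\mathcal N(0,1)$, and let $f=0$ elsewhere. Until $z$ is evaluated, the posterior equals the prior. Every comparison is then a fair coin, and every observation is pure noise. So, conditionally on any value of $\theta$, the prompt $z$ is never evaluated with probability at least $1/2$.

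On this event the regret is $T\theta_+$, and otherwise it is nonnegative. Hence $R_T\ge T/(2\sqrt{2\pi})\ge T/6$. ∎

**Remark 1 (Ties are not the obstacle).** Give the prompts other than $z$ independent $\mathcal N(0,T^{-2})$ scores. This critic has no ties and satisfies Assumptions 1 and 2 with $\Lambda=2$. The proof is unchanged, and $\Sigma_T$ is still $O(\sqrt T)$.

**Remark 2 (Following winners also fails).** On this instance, start away from $z$ and repeatedly move to the winner among the incumbent and $k-1\ge1$ uniform prompts. Evaluate the incumbent after every fixed number of steps. Let $u$ be the probability that the incumbent is $z$ and $z$ is still unevaluated. One step takes $u$ to at most $u/2+k/n$, so $u\le2k/n$ throughout. The regret is again at least $T/6$ when $n\ge4kT$.

### A.5 Proof of Theorem 3(a)

We compute an approximate stable lottery over slates, then perform Thompson sampling on a slate drawn from it. Assume $n\ge2$, since otherwise there is no regret.

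At each iteration, give every prompt weight $1$ and repeat the following for $G=\lceil k\ln n\rceil$ rounds. Draw a list $S_g$ of $k-1$ independent prompts in proportion to the weights. For each $y\in\Pi$, call the critic on $(S_g,y)$, and double the weight of $y$ if the last position wins. Finally, choose $S=S_g$ for a uniform $g$, call the critic on $S$, and evaluate the winner.

By exchangeability, the expected total weight grows by a factor $1+1/k$ in each round. It ends at most $ne^{G/k}\le e^{2G/k}$. By Jensen's inequality, each $y$ wins at most $2G/(k\ln2)\le3G/k$ times in expectation. Since the critic is Bayesian,
$$
\mathbb P\big(f(y)>\max\nolimits_Sf\ \big|\ H_{t-1}\big)\le3/k.
$$
Applying this to one representative of each class gives
$$
\mathbb E\big[f^\star-\max\nolimits_Sf\big]\le1/T+3M/k.
$$

Let $Y$ be the draw in the final call, so that $\mathbb E\max_Sf=\mathbb EY_{x_t}$. We bound $Y_{x_t}-f(x_t)$ as in Russo and Van Roy (2014). Let $j_t(x)$ be the number of earlier evaluations in the class of $x$, and let $\hat f_t(x)$ be their average. Set $r_t(x)=1/T+\sqrt{6\ln T/j_t(x)}$, which is infinite when $j_t(x)=0$.

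A union bound over classes and sample counts shows that $|f-\hat f_t|\le r_t$ holds on all evaluated classes, except with probability $MT\cdot T^{-3}\le1/T$. The same is true of $Y$, because $(Y,H_{t-1})$ and $(f,H_{t-1})$ have the same law. Therefore
$$
\sum_t\mathbb E[Y_{x_t}-f(x_t)]\le2+\mathbb E\sum_t\min\{1,2r_t(x_t)\}\le C\sqrt{MT\ln T}.
$$
The last step sums $j^{-1/2}$ within each class and applies Cauchy–Schwarz. ∎

### A.6 Proof of Theorem 3(b)

We first construct a random order that favors a chosen set at the very top while looking uniform on small slates.

**Lemma 4 (Hiding the top prompt).** *Let $\mathcal B\subset\Pi$ have size $m\le k$. Let $L\ge2$ be an integer, and put $q=1/(kL^3)$. There is a joint law of $I\in\mathcal B\cup\{*\}$ and $V\in[0,1]^\Pi$ such that:*

1. *the coordinates of $V$ are almost surely distinct;*
2. *for each $y\in\mathcal B$, we have $\mathbb P(I=y)=q$, and $V_y=0$ whenever $I=y$;*
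3. *on any set of at most $k$ prompts, the order induced by $V$ is within total variation distance $2^L/L!$ of uniform.*

*Proof.* Let $P_j$ be the Legendre polynomials, with $P_j(1)=1$. Define
$$
\psi(u)=k\sum_{j<L}(2j+1)P_j(1-2ku)\quad\text{for }u\in[0,1/k],
$$
and $\psi=0$ elsewhere. By orthogonality, $\int\psi r=r(0)$ for every polynomial $r$ of degree less than $L$. In particular, $\int\psi=1$. Since $|P_j|\le1$ on $[-1,1]$, we have $|\psi|\le kL^2$ and $\int|\psi|\le L^2$.

Let $\lambda$ be the uniform law on $[0,1]^\Pi$, and let $\lambda_y$ be the same law with coordinate $y$ set to zero. Consider the signed measure
$$
\nu=h\lambda+q\sum_{y\in\mathcal B}\lambda_y,\qquad h(V)=1-q\sum_{y\in\mathcal B}\psi(V_y).
$$

*Small slates are nearly uniform under $\nu$.* Fix an event $\mathcal E$ determined by the order on a set $S$ with $|S|\le k$. Let $\phi_y(u)=\lambda(\mathcal E\mid V_y=u)$. This function is constant if $y\notin S$. Otherwise, put $j=|S|-1$ and condition on the number of other coordinates in $S$ that lie below $u$. This gives
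$$
\phi_y(u)=\sum_{i=0}^jc_i\binom jiu^i(1-u)^{j-i},\qquad c_i\in[0,1].
$$
Each differentiation multiplies by at most $k$ and replaces the coefficients by their consecutive differences. Hence $|\phi_y^{(L)}|\le(2k)^L$ on $[0,1]$. On $[0,1/k]$, the function $\phi_y$ is therefore within $2^L/L!$ of its Taylor polynomial of degree $L-1$ at zero. Since $mq\le L^{-3}$,
$$
|\nu(\mathcal E)-\lambda(\mathcal E)|=q\,\Big|\sum_{y\in\mathcal B}\Big(\phi_y(0)-\int\psi\phi_y\Big)\Big|\le\frac{2^L}{L\cdot L!}.
$$

*The negative part is small.* Let $K$ count the $y\in\mathcal B$ with $V_y\le1/k$. Then $h\ge1-K/L$, so
$$
\eta:=\mathbb E_\lambda(-h)_+\le\mathbb E_\lambda(K-L)_+\le\mathbb E_\lambda\binom K{L+1}=\binom m{L+1}k^{-L-1}\le\frac1{(L+1)!}.
$$
We have $\mathbb E_\lambda h=1-mq>0$. Rescale $h_+$ to a function $\tilde h$ with this same integral. Then $\mathbb E_\lambda|\tilde h-h|\le2\eta$.

For each $y\in\mathcal B$, with probability $q$, set $I=y$ and draw $V$ from $\lambda_y$. Otherwise, set $I=*$ and draw $V$ with density $\tilde h/(1-mq)$. Properties 1 and 2 hold by construction. The error in property 3 is at most
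$$
\frac{2^L}{L\cdot L!}+\frac2{(L+1)!}\le\frac{2^L}{L!}.\qquad∎
$$

**The term that depends on $k$.** Let $m=\min\{M-1,k\}$. Choose the smallest $L\ge2$ with $Q2^L/L!\le1/4$, so that $L=O(\ln(Q+2))$.

Run the optimizer in a reference experiment with uniformly random orders and pure-noise evaluations. A uniformly random set of $m$ prompts contains an evaluated prompt with probability at most $mT/n\le1/4$. Fix a set $\mathcal B$ for which this probability is at most $1/4$.

Draw $(I,V)$ from Lemma 4. For $0<\varepsilon\le1/T$, put
$$
f_\varepsilon(x)=\tfrac12\mathbf 1\{x=I\}+\varepsilon(1-V_x).
$$
This prior has at most $M$ classes: the singletons of $\mathcal B$, and the rest of $\Pi$. Its Bayesian critic draws $(I,V)$ from the posterior and prefers smaller values of $V$.

First consider the auxiliary experiment with $\varepsilon=0$, in which the critic still ranks by a posterior draw of $V$. Until a prompt in $\mathcal B$ is evaluated, this experiment agrees with a *frozen* one, where the critic always samples the prior and evaluations are pure noise.

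The frozen experiment is independent of the true $I$. Coupling it with the reference experiment call by call shows that they are within total variation distance $Q2^L/L!\le1/4$. It therefore avoids $\mathcal B$ with probability at least $1/2$. Hence, at $\varepsilon=0$, the event
$$
\mathcal F=\{I\in\mathcal B\text{ and no prompt in }\mathcal B\text{ is evaluated}\}
$$
has probability at least $mq/2$.

As $\varepsilon\downarrow0$, the likelihood of each fixed history converges uniformly in $(I,V)$. So the posterior at that history converges in total variation. A transcript consists of the optimizer's random seed, $T$ real scores and at most $Q$ discrete answers. Its joint density with $I$ therefore converges pointwise. By Scheffé's lemma, $\mathbb P(\mathcal F)\ge mq/4$ for some $\varepsilon>0$.

On $\mathcal F$, every iteration has regret at least $1/2$. Thus
$$
R_T\ge\frac{Tmq}8\ge\frac{\min\{T,MT/k\}}{16L^3}.
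$$

**The term $\sqrt{MT}$.** We use the argument of Auer et al. (2002). Split $\Pi$ into $M$ nonempty classes. Give a uniformly random class the value $\alpha=\frac12\sqrt{M/T}$, and give the others the value zero. For this fixed prior the critic can be simulated from the history, so the optimizer is an ordinary bandit policy.

Let $T_j$ count the evaluations in class $j$. Let $\mathbb E_j$ refer to the case where class $j$ is best, and $\mathbb E_0$ to pure noise. Pinsker's inequality gives
$$
\mathbb E_jT_j\le\mathbb E_0T_j+\tfrac12T\alpha\sqrt{\mathbb E_0T_j}.
$$
The average over $j$ is at most $T/M+T/4\le3T/4$. Hence $R_T\ge\alpha T/4=\sqrt{MT}/8$. Taking the worse of the two priors proves (b). ∎

### A.7 Proof of Proposition 1

Let $h=\lceil\log_2(8Q)\rceil$ and $d=\lceil8h\sqrt T\rceil$. The prompts are the binary strings of length at most $d$. For a hidden $\theta\in\{0,1\}^d$, let $j(x)$ be the length of the common prefix of $x$ and $\theta$. Set
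$$
f(x)=\frac{2j(x)-|x|}d\in[-1,1].
$$

An edit appends $0$, appends $1$ or deletes the last bit, each with probability $1/3$. An impossible edit leaves the string unchanged. At every $x\ne\theta$, one of the three edits gains $1/d$. So Assumption 3 holds with $p=1/3$ and $\kappa=1/(2d)$.

The critic has independent Gaussian scores with standard deviation $2h/d$. The mean at $x$ is $f(x)$ if $j(x)\ge h$, and $-|x|/d$ otherwise. For fixed $\theta$, each mean is within one standard deviation of $f$, so $\Lambda=7$. Moreover, $\Sigma_T=2hT/d=4h\kappa T$.

Let $\mathcal E$ be the event that every prompt shown or evaluated has $j(x)<h$. Consider a reference experiment in which both the critic and the evaluations have mean $-|x|/d$. Averaging over $\theta$ shows that, for some $\theta$, the event $\mathcal E$ has reference probability at least $1-Q2^{-h}\ge7/8$. Fix this $\theta$.

Now change only the evaluation means, to $(2\min\{j(x),h\}-|x|)/d$. The Kullback–Leibler divergence from the reference experiment is at most $\frac T2(2h/d)^2\le1/32$. By Pinsker's inequality, $\mathcal E$ still has probability at least $3/4$.

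This experiment agrees with the true one until $\mathcal E$ fails. On $\mathcal E$, every evaluated prompt has value at most $h/d\le1/8$, while $f^\star=1$. Hence
$$
R_T\ge\frac34\cdot\frac78\,T\ge\frac T2=\frac{\Sigma_T}{8h\kappa}.\qquad∎
$$
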